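# Robust Capacity Expansion of Planar Transit Networks with Correlated Demand: The Price of Fixed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage robust capacity expansion when the uncertain demands are linked by $L$ budget constraints with non-negative coefficients. The network is directed and planar, travel times are known, and every uncertain trip starts or ends at one of $\tau$ hubs. We show that one linear program finds an affordable investment and fixed route splits whose worst case total travel time is at most $1+\varepsilon$ times that of the best fully adaptive solution. Capacities are exceeded by a factor of at most $\tau\varepsilon^{-O(1)}\min\{2^{O(\sqrt{\log N})},\,L\log^{O(1)}N\}$, where $N$ counts nodes, arcs, commodities and budgets. The first bound is optimal for affine routing rules, up to the constant in the exponent: with a single origin, any constant factor in travel time can require a factor $2^{\Omega(\sqrt{\log N})}$ in capacity. Under a hardness hypothesis for 3SAT, no polynomial algorithm has a comparable guarantee if planarity, the limit on hubs, or the sign condition is dropped.

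## 1 Introduction

A road authority commits to new capacity long before it learns how much traffic will arrive. Its forecast errors are rarely independent. The number of people who leave a business district each evening may be known well, while their distribution over the suburbs is known poorly. A plan that provides for the peak demand of every suburb at once pays for a day that never comes.

Ordóñez and Zhao (2004) formulate this decision as a robust problem with recourse, in which capacities are chosen first and flows adapt to the outcome. They solve it when each origin-destination demand varies in its own interval, so that the largest demand is the worst one. Their Example 2 shows that this reasoning fails with one source and two correlated sinks. Hardness results for two-stage flows with budgeted demand appear in (Atamtürk and Zhang 2007). The usual remedy is to restrict the flows to fixed splits or affine rules (Ben-Tal et al. 2004, Ben-Ameur and Kerivin 2005, Poss and Raack 2013), which raises the question of how much the restriction costs.

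The answer is well understood when travel time is ignored. In undirected networks fixed splits lose a factor $O(\log n)$ in capacity (Räcke 2008), and this is tight (Goyal et al. 2011). Path lengths can also be controlled there, up to polylogarithmic factors (Ghaffari et al. 2021, Filtser and Zuzic 2026). In directed networks with $K$ commodities the loss is $O(\sqrt K)$ (Al-Najjar et al. 2022), and it can be polynomial even with one source (Hajiaghayi et al. 2007). For uncertainty sets defined by budgets, El Housni et al. (2021) prove polylogarithmic guarantees for affine rules. Their recourse problem has a non-negative covering matrix, which excludes arc capacities. We know of no earlier subpolynomial guarantee for fixed routes in directed planar networks under such sets, even without travel times.

In this paper we determine the price of fixed routes for directed planar networks with few hubs and any number of non-negative budgets. For a fixed number of hubs and a fixed $\varepsilon>0$, a capacity factor of $2^{\Theta(\sqrt{\log N})}$ is sufficient, and in the worst case necessary, to come within $1+\varepsilon$ of the adaptive travel time. With a fixed number of budgets, a polylogarithmic factor suffices. Traffic that is known, or that varies in independent intervals, may have arbitrary origins and destinations.

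The rest of the introduction describes the method. Section 2 defines the problem and shows why our assumptions are needed. Section 3 proves the upper bounds and draws consequences for uncertain travel times and user equilibrium. Section 4 gives the matching lower bound, and Section 5 concludes.

### 1.1 Methodology

We decompose the network along paths from a hub. The separators, and the device of joining them to the hub at a few well-chosen nodes, come from Lipton and Tarjan (1979) and Thorup (2004). Buying a separator and contracting it into the root is the method of Friggstad and Mousavi (2023) for planar directed Steiner trees. Chekuri et al. (2024) charge this recursion to a fractional solution, and Chekuri and Jain (2026) and Hershkowitz et al. (2026) study length-bounded planar design problems. Sampling a fractional solution to obtain a scenario that nearly obeys all budgets is an idea used by El Housni et al. (2021).

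The new difficulty is that an adaptive routing can lend one expensive route to different commodities on different days. Expensive routes therefore cannot be discarded, as they can for Steiner trees. Our main step, Lemma 3, shows that the commodities which depend on them have a small worst case total demand. We state its hypothesis for random demands with a bounded exponential moment, so that sampling losses do not multiply along the recursion.

## 2 The Robust Capacity Expansion Problem

Let $G$ be a directed network with $n$ nodes and $m$ arcs, possibly parallel. It has capacities $u\ge0$ and travel times $c\ge0$. An expansion $y\ge0$ is affordable if $d^Ty\le I$, where $d\ge0$. Commodity $k=1,\dots,K$ has origin $s_k$ and destination $t_k\ne s_k$.

For capacities $v$ and demands $\delta\in\mathbb R^K_+$, let $g_v(\delta)$ be the least total travel time of a multicommodity flow that routes $\delta$ within $v$, or $\infty$ if there is none. The robust capacity expansion problem (RCEP) is

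$$
z_R=\min_{y\ge0,\ d^Ty\le I}\ \max_{\delta\in\mathcal D}\ g_{u+y}(\bar\delta+\delta), \tag{1}
$$

where $\bar\delta\ge0$ is the base demand and $\mathcal D$ is the set of possible surges.

### 2.1 Uncertainty sets and fixed routes

We consider

$$
\mathcal D=\{\delta\mid 0\le\delta\le\theta,\ A\delta\le\mathbf 1\},\qquad A\in\mathbb R_+^{L\times K},\quad L\ge1. \tag{2}
$$

The rows of $A$ are the *budgets*. They can limit the trips out of a district, the trips into overlapping zones, or the total relative deviation from a forecast. Commodity $k$ is *uncertain* if $\theta_k>0$. A demand that varies in an independent interval can be placed in $\bar\delta$ at its upper end. Interval travel times can likewise be replaced by their upper ends.

We write $N=n+m+K+L$ and $|\delta|=\sum_k\delta_k$, and $\log$ has base 2.

**Assumption 1** *The undirected graph underlying $G$ is planar, $\mathcal D$ has the form (2), and $z_R<\infty$. There are $\tau\ge1$ nodes, called hubs, such that every uncertain commodity starts or ends at a hub.*

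For $p\ge0$ let $H(p)=\max_{\delta\in\mathcal D}p^T\delta$. For a set $S$ of commodities, let $H(S)$ be the value of $H$ at its indicator vector. The function $H$ is monotone, convex and subadditive.

A *fixed routing* consists of a flow $f^k$ of value $\bar\delta_k$ for each commodity and a unit flow $x^k$ for each uncertain commodity, with $x^k=0$ for the others. Under the surge $\delta$, commodity $k$ uses $f^k+\delta_kx^k$. The best fixed routing with capacity factor $\alpha$ solves

$$
\begin{aligned}
z_F(\alpha)=\min_{y,f,x}\quad&\sum_kc^Tf^k+H\big((c^Tx^k)_k\big)\\
\text{s.t.}\quad&\sum_kf^k_e+H\big((x^k_e)_k\big)\le\alpha(u_e+y_e)\quad\text{for all arcs }e\\
&d^Ty\le I,\quad y\ge0 .
\end{aligned} \tag{3}
$$

Replacing each occurrence of $H$ by its LP dual turns (3) into a linear program of polynomial size.

### 2.2 Difficulty of approximating (RCEP)

In the *$(\alpha,B)$-gap problem* we are given an instance with $I=0$ and a number $\gamma$. We must distinguish $z_R\le\gamma$ from the case where the worst travel time exceeds $B\gamma$ even with capacities $\alpha u$. A bound $z_F(\alpha)\le Bz_R$ solves this problem in polynomial time. In our examples, arcs with no stated capacity have a capacity too large to matter.

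**Proposition 1** *For all constants $\alpha,B\ge1$, the gap problem is NP-hard under Assumption 1 with $\tau=1$.*

**Proof:** Let $q=\lceil2\alpha\rceil$ and $\zeta=1/(2q)$. It is NP-hard to distinguish $\nu$-vertex graphs with independence number at most $\nu^\zeta$ from those with independence number at least $\nu^{1-\zeta}$ (Zuckerman 2007).

Create a destination for each vertex. Join a common origin to it by an arc of time 0 and capacity $1/q$, and by an arc of time 1. Let $\theta=\mathbf 1$, and limit the total demand of each $q$-clique to 1.

The vertices with $\delta_k>1/q$ contain no $q$-clique. In the first case Ramsey's bound therefore gives $z_R\le(\nu^\zeta+1)^{q-1}=O(\sqrt\nu)$. In the second case, unit demands on an independent set take time at least $\nu^{3/4}/2$ with capacities $\alpha u$. ■

The next result rests on the hypothesis that, for every $\zeta>0$, 3SAT on $\nu$ variables has no algorithm with running time $O(2^{\nu^{1-\zeta}})$. Under this hypothesis Manurangsi (2026, Theorem 1) proves the following for every fixed $\zeta\in(0,1)$. No polynomial algorithm, given a $\nu$-vertex graph and $q$, distinguishes graphs with a $q$-clique from graphs in which every $q$ vertices span at most $2^{-(\log\nu)^{1-\zeta}}\binom q2$ edges.

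**Proposition 2** *Assume this hypothesis, fix $\zeta\in(0,1)$, and let $\alpha=2^{(\log N)^{1-\zeta}}$. Even with $c=0$, where only feasibility is at issue, the gap problem has no polynomial algorithm for any of the following classes:*

*(a) one origin, one budget and an arbitrary network;*

*(b) a planar network, one budget and any number of hubs;*

*(c) a planar network, one origin and a demand polytope given by $L$ arbitrary inequalities.*

**Proof:** Apply the cited theorem with $\zeta/2$, and round its density bound up to $M^{-4}$ with $M$ an integer. Our instances have polynomial size, so $\alpha\le M/4$ for large $\nu$. In the sparse case, averaging shows that a vertex set $S$ spans at most $M^{-4}\max\{q,|S|\}^2/2$ edges.

(a) Join the origin to each vertex by an arc of capacity $q/(2M^2)$. Create a destination for each edge, with arcs from the two endpoints of the edge. Demands are at most 1 and total at most $\binom q2$.

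In the sparse case, the demand on edges inside $S$ is at most the bound above and also at most $\min\{q,|S|\}^2/2$. It is therefore at most their geometric mean, $|S|q/(2M^2)$, and Hall's condition gives a routing. A clique forces a load of $(q-1)/2$ on some capacitated arc, which is more than $\alpha$ times its capacity.

(b) We use a network of the kind found in (Ene et al. 2016). Take nodes $o,o'$, and nodes $s_i,t_i$ for each vertex $i$. The arcs are $(s_i,o)$, $(o,t_i)$, $(s_i,o')$ and $(o',t_i)$, and the first and last have capacity $q/(2M^2)$. This network is planar.

Each edge $ij$ with $i<j$ gives a commodity from $s_i$ to $t_j$, with the demand set of (a). It must use a capacitated arc belonging to $i$ or to $j$. The routing from (a) works in the sparse case, while a clique forces a load of $(q-1)/4$.

(c) Create a destination for each edge. It is reached from the origin by a private arc of capacity 1, and also from a common node that is fed by an arc of capacity $q^2/2$. Let

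$$
0\le\delta_{ij}\le M\min\{\xi_i,\xi_j\},\qquad 0\le\xi\le\mathbf 1,\qquad|\xi|\le q,
$$

where the $\xi_i$ are demands of dummy commodities with their own arcs from the origin. At most $qM$ vertices have $\xi_i>1/M$. In the sparse case the overflow from the private arcs is thus at most $M\cdot M^{-4}(qM)^2/2\le q^2/2$. With capacities $\alpha u$, a clique produces an overflow of $(M-\alpha)\binom q2>\alpha q^2/2$. ■

## 3 Solving (RCEP) with Fixed Routes

**Theorem 1** *There is an absolute constant $C$ such that, under Assumption 1, for every $\varepsilon\in(0,1]$ and*

$$
\alpha\ \ge\ \tau\,\varepsilon^{-C}\min\left\{2^{C\sqrt{\log N}},\ L(\log N)^C\right\},
$$

*we have $z_F(\alpha)\le(1+\varepsilon)z_R$.*

Let $y^*$ be optimal for (1), put $v^*=u+y^*$ and $g=g_{v^*}$, and delete the arcs with $v^*_e=0$. We construct a fixed routing for these capacities.

A routing of $\delta+\delta'$ splits, commodity by commodity, into routings of $\delta$ and $\delta'$. Hence

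$$
g(\delta+\delta')\ge g(\delta)+g(\delta'). \tag{4}
$$

We let the flows $f^k$ route $\bar\delta$ optimally within $v^*$. By (4), $g\le\gamma$ on $\mathcal D$, where $\gamma=z_R-g(\bar\delta)$. It remains to find unit flows with

$$
H\big((x^k_e)_k\big)\le(\alpha-1)v^*_e\ \text{ for all }e,\qquad H\big((c^Tx^k)_k\big)\le(1+\varepsilon)\gamma. \tag{5}
$$

We may assume $\gamma>0$. If $\gamma=0$, delete all arcs with positive travel time and run the argument with $\gamma=1$.

From now on we keep only the uncertain commodities. We decrease $\theta_k$, without changing $\mathcal D$, until $\theta_k=H(\{k\})$. We write $\mathcal D=\{\delta\ge0\mid a^T\delta\le1\text{ for all }a\in\mathcal R\}$, where $\mathcal R$ consists of the budgets and the scaled upper bounds, so that $|\mathcal R|\le N$. Finally, let $\eta=\varepsilon/12$.

### 3.1 Travel time allowances

We first replace the bound on total time by an allowance for each commodity. This step does not use planarity.

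**Lemma 1** *Let $\sigma=8\eta^{-2}\ln(4N/\eta)$. There is $p\ge0$ with $H(p)\le(1+\eta)^2\gamma$ such that every $\delta\in\mathcal D$ can be routed within $\sigma v^*$ in total time at most $p^T\delta$.*

**Proof:** The least time for $\delta$ within $\sigma v^*$ is $\sigma g(\delta/\sigma)$, which is convex in $\delta$. It is therefore enough to treat the vertices $\delta^j$ of $\mathcal D$. By LP duality, the least possible $H(p)$ equals

$$
\max\Big\{\sum_j\lambda_j\,\sigma g(\delta^j/\sigma)\ \Big|\ \lambda\ge0,\ \sum_j\lambda_j\delta^j\in\mathcal D\Big\}. \tag{6}
$$

Take an optimal $\lambda$. Let $n_j$ be independent Poisson variables with means $\sigma\lambda_j/(1+\eta)$, and let $X=\sum_jn_j\delta^j/\sigma$.

For $a\in\mathcal R$ we have $a^T\delta^j\in[0,1]$, and so $\mathbb E(1+\eta)^{\sigma a^TX}\le\exp(\sigma\eta/(1+\eta))$. Since $\ln(1+\eta)-\eta/(1+\eta)\ge\eta^2/8$, Markov's inequality gives

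$$
\Pr[\sigma a^TX>\sigma-1]\le2\exp(-\sigma\eta^2/8)=\eta/(2N).
$$

Thus, for each $j$, $X+\delta^j/\sigma\in\mathcal D$ with probability at least $1-\eta/2\ge1/(1+\eta)$.

When $X\in\mathcal D$, inequality (4) gives $\sum_jn_jg(\delta^j/\sigma)\le\gamma$. A Poisson variable satisfies $\mathbb E[n_jF(n_j)]=\mathbb E[n_j]\,\mathbb E[F(n_j+1)]$. Therefore

$$
\gamma\ \ge\ \sum_jg(\delta^j/\sigma)\,\mathbb E\big[n_j1_{X\in\mathcal D}\big]\ \ge\ \frac1{(1+\eta)^2}\sum_j\lambda_j\,\sigma g(\delta^j/\sigma),
$$

which bounds (6). ■

### 3.2 Commodities that need expensive routes

In this subsection and the next we fix a set $\mathcal K$ of commodities with a common origin $r$, capacities $v>0$, and a number $h>0$. With $\rho=2K/\eta$, we suppose:

- **(G1)** Every $\delta\in\mathcal D$ supported on $\mathcal K$ can be routed within $v$ in total time at most $h|\delta|$.
- **(G2)** $H(\mathcal K)\le\rho\theta_k$ for all $k\in\mathcal K$.

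We also fix arc weights $w>0$, which will be dual multipliers of the capacity constraints. Let $T\ge4$ be a power of two, and put

$$
J=\Big\lceil\frac{\log N}{\log T}\Big\rceil,\qquad\omega=\frac1{4J},\qquad h'=(1+\eta)h.
$$

For $i=0,\dots,J$ define

$$
C_i=\exp(1-3\omega i),\qquad\beta_i=\frac{16J\ln(6N)}{\eta}\Big(1+\frac1J\Big)^i.
$$

Then $\exp(\omega)\le C_i<3$ and $\beta_i\le3\beta_0$.

A *subproblem* $(G',S,i)$ consists of a set $S\subseteq\mathcal K$, a depth $i$, and a planar network $G'$ that contains $r$ and the destinations of $S$. The arcs of $G'$ are identified with distinct arcs of $G$. They inherit $v_e$ and $w_e$, but their tails and travel times may differ. The *volume* of the subproblem is $W=\sum_{e\in G'}v_ew_e$. A path from $r$ in $G'$ is *short* if its travel time is at most $h'$.

Let $\mathcal P$ be a family of paths from $r$ in $G'$. A *test* for $(\mathcal P,S)$ is a discrete random pair $(X,\ell)$ with finite expectation. Here $X\ge0$ is a demand supported on $S$, and $\ell\ge0$ is a vector of arc lengths. In every outcome, and for every $k$ with $X_k>0$, each path of $\mathcal P$ that ends at $t_k$ must have $\ell$-length at least 1. Thus $\ell$ is a fractional cut for the active commodities.

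The test is *$i$-regular* if

$$
\mathbb E\big[X_k\exp(\omega a^TX)\big]\le C_i\,\mathbb EX_k\qquad\text{for all }k\text{ and all }a\in\mathcal R. \tag{7}
$$

A deterministic test with $X\in\mathcal D$ is $i$-regular for every $i$. We call $(G',S,i)$ *sound* if every $i$-regular test for its short paths and $S$ satisfies

$$
\mathbb E|X|\le\beta_i\,\mathbb E[v^T\ell].
$$

Soundness passes to subsets of $S$. It also implies that each $k\in S$ has a short path, since otherwise the demand $\theta_k$ on $k$ alone, with $\ell=0$, would violate it.

**Lemma 2** *The subproblem $(G,\mathcal K,0)$ is sound.*

**Proof:** Let $s=4J\ln(6N)$ and take a 0-regular test. By (7),

$$
\mathbb E[X_k1_{X\notin s\mathcal D}]\le3N\exp(-\omega s)\,\mathbb EX_k=\tfrac12\mathbb EX_k.
$$

If $X\in s\mathcal D$, route $X/s$ as in (G1). By Markov's inequality, a fraction at least $\eta/(1+\eta)\ge\eta/2$ of this flow uses short paths. Hence $v^T\ell\ge\eta|X|/(2s)$. Taking expectations gives $\mathbb E|X|\le(4s/\eta)\mathbb E[v^T\ell]$, and $4s/\eta=\beta_0$. ■

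**Lemma 3** *Let $(G',S,i)$ be sound, with volume $W$ and $i<J$. Let $\Lambda>0$, and call a path cheap if it is short and has weight at most $\Lambda$. There is a partition $S=S_{\rm near}\cup S_{\rm far}$ such that*

*(a) $H(S_{\rm far})\le\Phi$, where $\Phi=(J+1)\beta_iW/\Lambda$;*

*(b) every $(i+1)$-regular test for the cheap paths and $S_{\rm near}$ satisfies $\mathbb E|X|\le\beta_{i+1}\mathbb E[v^T\ell]$.*

**Proof:** Call a test for the cheap paths and $S$ *bad* if it is $(i+1)$-regular and $\mathbb E|X|>\beta_{i+1}\mathbb E[v^T\ell]$. If there is none, take $S_{\rm far}=\emptyset$. A mixture of bad tests is bad, so their means $\mu=\mathbb EX$ form a convex set $\mathcal M$ of non-zero vectors.

Take a bad test, and choose $\lambda=1/\max_{a\in\mathcal R}a^T\mu$, so that $\lambda\mu\in\mathcal D$. Draw a Poisson number, with mean $\lambda$, of independent copies of the test. Let $X'$ be the sum of their demands, and let $\ell'$ be $w/\Lambda$ plus the sum of their lengths. A short path that is not cheap has $(w/\Lambda)$-length above 1. Hence $(X',\ell')$ is a test for the short paths.

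We check that it is $i$-regular. Using $\exp(z)-1\le z\exp(z)$, then (7) and $a\ge0$, we get

$$
\mathbb E\exp(\omega a^TX')=\exp\Big(\lambda\,\mathbb E\big[\exp(\omega a^TX)-1\big]\Big)\le\exp(\omega C_{i+1}\lambda a^T\mu)\le\exp(3\omega).
$$

The Poisson identity from Lemma 1 now gives

$$
\mathbb E\big[X'_k\exp(\omega a^TX')\big]=\lambda\,\mathbb E\big[X_k\exp(\omega a^TX)\big]\,\mathbb E\exp(\omega a^TX')\le C_{i+1}\exp(3\omega)\lambda\mu_k=C_i\,\mathbb EX'_k.
$$

Since the subproblem is sound and the original test is bad,

$$
\lambda|\mu|\le\beta_i\Big(\lambda\,\mathbb E[v^T\ell]+\frac W\Lambda\Big)\le\frac J{J+1}\lambda|\mu|+\frac{\beta_iW}\Lambda.
$$

Thus $|\mu|\le\Phi\max_{a\in\mathcal R}a^T\mu$ for every $\mu\in\mathcal M$.

The convex set $\{(\Phi a^T\mu-|\mu|)_{a\in\mathcal R}\mid\mu\in\mathcal M\}$ therefore misses the open negative orthant. Separating the two sets yields a convex combination $\bar a$ of the rows in $\mathcal R$ with

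$$
|\mu|\le\Phi\,\bar a^T\mu\qquad\text{for all }\mu\in\mathcal M. \tag{8}
$$

Let $S_{\rm far}=\{k\in S\mid\Phi\bar a_k\ge1\}$. Then $H(S_{\rm far})\le\Phi H(\bar a)\le\Phi$. A bad test supported on the remaining commodities would contradict (8). ■

### 3.3 Case of a single origin

We use the following form of the planar separator theorem (Lipton and Tarjan 1979, Thorup 2004). Given a planar graph with a rooted spanning tree and non-negative node weights, there are three tree paths from the root whose removal leaves components of at most half the total weight.

Suppose the graph has $n'$ nodes besides the root. While some remaining component has more than $n'/T$ nodes, apply the theorem to the whole graph with unit weights on that component. The components so treated whose sizes lie in $(n'/2^{j+1},n'/2^j]$ are disjoint, so there are fewer than $2^{j+1}$ of them. Summing over $j<\log T$, we see that **at most $6T$ root paths leave components of at most $n'/T$ nodes**.

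**Proposition 3** *Under (G1) and (G2) there are unit flows $x^k$, $k\in\mathcal K$, each a mixture of simple paths with travel time at most $(1+2\eta)h$, such that $H((x^k_e)_{k\in\mathcal K})\le\alpha_0v_e$ for all $e$. Here*

$$
\alpha_0=\eta^{-O(1)}\min\big\{2^{O(\sqrt{\log N})},\ L(\log N)^{O(1)}\big\}.
$$

**Proof:** It suffices to find, for each $w>0$, simple paths $P_k$ with the stated travel time and

$$
\sum_ew_e\,H(\{k\mid e\in P_k\})\le\alpha_0\sum_ew_ev_e. \tag{9}
$$

Indeed, there are finitely many systems of paths, so (9) extends to $w\ge0$. The minimax theorem then gives a random system with $\mathbb E\,H(\{k\mid e\in P_k\})\le\alpha_0v_e$ for every $e$. We set $x^k_e=\Pr[e\in P_k]$ and use the convexity of $H$.

We construct the paths recursively, starting from $(G,\mathcal K,0)$. Every subproblem will be sound, and at depth $i$ it will have fewer than $N/T^i$ nodes besides $r$. In particular, $S\ne\emptyset$ implies $i<J$. Subproblems with $S=\emptyset$ are discarded.

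*Splitting the commodities.* Given $(G',S,i)$, apply Lemma 3 with

$$
\Lambda=(J+1)\beta_iWT/H(S).
$$

Then $H(S_{\rm far})\le H(S)/T$. The *far child* is the sound subproblem $(G',S_{\rm far},i)$. By part (b), each commodity of $S_{\rm near}$ has a cheap path.

*Buying a separator.* Give each arc of $G'$ the length $c_e/h'+w_e/\Lambda$, where $c$ now denotes the travel times of $G'$. Keep the nodes within distance 2 of $r$. These include all nodes of cheap paths. Take a shortest path tree on them, directed away from $r$, and choose at most $6T$ root paths as above. Let $Z$ be the set of nodes on these paths. Each path has travel time at most $2h'$ and weight at most $2\Lambda$.

For a node $z$ that has a cheap path, let $\psi(z)$ be the least travel time of such a path. Scan each separator path $P$ from $r$, with $r$ initially marked. Mark a node $z$ if it has a cheap path and

$$
\psi(z')+c(P[z',z])>\psi(z)+\eta h/J,
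$$

where $z'$ is the last marked node. The quantity $\psi(z)-c(P[r,z])$ starts at 0, falls by more than $\eta h/J$ from one marked node to the next, and is at least $-2h'$. So at most $4J/\eta$ further nodes are marked on $P$.

We *buy* the separator paths and, for each marked $z$, a cheap path that attains $\psi(z)$. The bought arcs weigh at most $36TJ\Lambda/\eta$ in total. They reach every $z\in Z$ that has a cheap path in time at most $\psi(z)+\eta h/J$. This serves the commodities of $S_{\rm near}$ whose destinations lie in $Z$.

*The near children.* For each component $Q$ of the kept nodes outside $Z$, form a network $G_Q$ on $Q\cup\{r\}$. It contains the arcs inside $Q$. In addition, consider each arc $e=(z,z')$ with $z\in Z$ and $z'\in Q$, where $z$ has a cheap path. It becomes an arc $(r,z')$ with travel time $\psi(z)+c_e$. The network $G_Q$ is planar, because it arises by contracting the connected set $Z$ and deleting nodes and arcs.

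The *near child* for $Q$ is $(G_Q,S_Q,i+1)$, where $S_Q=\{k\in S_{\rm near}\mid t_k\in Q\}$. Take a cheap path of $G'$ that ends in $Q$. Its part after the last visit to $Z$ is a short path of $G_Q$. Consequently a test for the short paths of $G_Q$, with $\ell$ extended by zero, is a test for the cheap paths of $G'$. By Lemma 3(b), the near child is sound.

A path of $G_Q$ is turned into a path of $G'$ by prefixing the bought route to the original tail of its first arc, and removing cycles. This adds at most $\eta h/J$ to its travel time. Over all depths, each final path has time at most $h'+\eta h=(1+2\eta)h$.

*The first bound.* The path $P_k$ uses only arcs bought in subproblems that contain $k$. As $H$ is subadditive, the left side of (9) is at most the sum, over all subproblems, of

$$
H(S)\cdot\frac{36TJ\Lambda}\eta\ \le\ \frac{216\,T^2J^2\beta_0}{\eta}\,W. \tag{10}
$$

Label each subproblem by the word of near and far steps that leads to it. Two subproblems with the same word diverged at a near step, so they have disjoint arc sets. The volumes for one word therefore sum to at most $w^Tv$.

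A word has fewer than $J$ near steps. Each far step divides $H(S)$ by at least $T$, so by (G2) a word has at most $\log\rho/\log T$ far steps. The recursion thus ends, and there are at most $2^{J+1}\rho^{1/\log T}$ words. Taking $T=2^{\lceil\sqrt{\log N}\rceil}$ in (10) proves (9) with $\alpha_0=\eta^{-O(1)}2^{O(\sqrt{\log N})}$.

*The second bound.* Call $S$ *free* if the demand equal to $\theta$ on $S$ and zero elsewhere belongs to $\mathcal D$. A sound subproblem with free $S$ can be finished at once. Give each $k\in S$ a short path of least weight $\pi_k$, and number the commodities so that $\pi_1\ge\pi_2\ge\cdots$. The deterministic test with demand $\theta$ on the first $k$ commodities and $\ell=w/\pi_k$ gives $\pi_k\le\beta_iW/(\theta_1+\dots+\theta_k)$. By (G2), the contribution of these paths to (9) is at most

$$
\sum_{k\in S}\theta_k\pi_k\le\beta_iW(1+\ln\rho). \tag{11}
$$

The commodities with $A_{lk}\theta_k\le1/K$ for all $l$ form a free set, and we finish them in this way. For every other $k$, the number $a_k=\max_lA_{lk}$ lies in $(1/(K\theta_k),1/\theta_k]$. By (G2), these numbers differ by a factor of at most $K\rho$. Partition these commodities by a row that attains $a_k$ and by the dyadic interval $(a/2,a]$ that contains $a_k$. There are $O(L\log(K\rho))$ parts.

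A part $S_0$ has $H(S_0)\le2/a$. If $S\subseteq S_0$ is not free, then some $\delta\in\mathcal D$ supported on $S$ makes a budget tight, and so $H(S)\ge1/a$.

Now run the recursion on each part with $T=4$. Every far child has $H(S_{\rm far})\le1/(2a)$, so it is free and is finished by (11). Only $2J$ words occur. Summing (10) and (11) over words and parts proves (9) with $\alpha_0=L(\eta^{-1}\log N)^{O(1)}$. ■

### 3.4 Several hubs and allowances

**Proof of Theorem 1:** Take $p$ from Lemma 1. Add $\eta\gamma/(K\theta_k)$ to each $p_k$, and round the result up to an integer power of $1+\eta$. Now $H(p)\le(1+\eta)^4\gamma\le2\gamma$. The set $\mathcal K_h=\{k\mid p_k=h\}$ satisfies

$$
H(\mathcal K_h)\le2\gamma/h,\qquad\theta_k\ge\eta\gamma/(Kh)\quad\text{for }k\in\mathcal K_h. \tag{12}
$$

Split $\mathcal K_h$ into at most $2\tau$ groups, each with a common origin or a common destination. For groups of the second kind, reverse all arcs. Each group satisfies (G1) with $v=\sigma v^*$ by Lemma 1, and (G2) by (12). Proposition 3 routes it with worst case load at most $\alpha_1v^*$, where $\alpha_1=\sigma\alpha_0$.

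There may be many values of $h$, so we limit how many can affect one arc. Call $e$ *small for $h$* if $hv^*_e<\eta\gamma/(2mK\alpha_1)$. Since $\theta_kx^k_e\le\alpha_1v^*_e$, (12) shows that a commodity in $\mathcal K_h$ uses such an arc with probability below $1/(2m)$. Condition its path on avoiding all small arcs. This at most doubles its flow on any arc and preserves the bound on path times.

Fix an arc $e$. The values of $h$ fall into three ranges.

- Values for which $e$ is small contribute no load.
- Values $h>\gamma/v^*_e$ contribute at most $\sum_h2\gamma/h\le4v^*_e/\eta$ in total, by (12).
- There are $O(\eta^{-1}\log(N\alpha_1/\eta))$ other values, and each contributes at most $4\tau\alpha_1v^*_e$.

This proves the first part of (5) when $C$ is large enough. For the second part,

$$
H\big((c^Tx^k)_k\big)\le(1+2\eta)H(p)\le(1+\eta)^6\gamma\le(1+\varepsilon)\gamma.\qquad\blacksquare
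$$

**Remark 1** When $u=0$, the expansion $\alpha y$ violates no capacity. We then obtain travel time at most $(1+\varepsilon)z_R$ with investment at most $\alpha I$.

### 3.5 Uncertain and flow-dependent travel times

The proof above concerns one fixed capacity vector. It therefore applies whenever the capacities are linear functions of first stage variables. We give two consequences. In both, $\alpha$ is the factor of Theorem 1 for $\varepsilon=1$ in a network obtained by adding parallel arcs, which preserves planarity.

**Corollary 1** *Under Assumption 1, let the maximum in (1) also range over the travel times $c_e+\xi_e\hat c_e$, where $\hat c\ge0$, $0\le\xi\le\mathbf 1$, $|\xi|\le\Gamma$ and $\Gamma>0$. A linear program finds an affordable $y$ and a fixed routing within $\alpha(u+y)$ whose worst case time is at most $(\alpha+2)z_R$.*

**Proof:** As in Bertsimas and Sim (2003), the worst case time of a load vector $x$ is

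$$
\min_{\lambda\ge0}\ \Gamma\lambda+c^Tx+\sum_e(\hat c_ex_e-\lambda)^+. \tag{13}
$$

Split each arc into two, with times $c_e$ and $c_e+\hat c_e$. Their capacities $v'_e,v''_e\ge0$ satisfy $v'_e+v''_e=u_e+y_e$ and $\hat c_ev'_e\le\lambda$. Solve (3) for this network, with $\lambda,v',v''$ as additional variables and $\alpha\Gamma\lambda$ added to the objective. Evaluating (13) at $\alpha\lambda$ shows that the objective bounds the true worst case time.

By the minimax theorem, each demand has a routing within $u+y^*$ for which (13) is at most $z_R$. The minimizing $\lambda$ is then at most $z_R/\Gamma$. Choose $\lambda=z_R/\Gamma$, and take $v'$ as large as allowed. Filling the first copy of each arc first routes every demand in the split network in time at most $z_R$. By Theorem 1, the linear program has value at most $2z_R+\alpha z_R$. ■

**Corollary 2** *Suppose $G$, $\mathcal D$ and the hubs are as in Assumption 1, and $u>0$. Replace the hard capacities by travel times $c_e\big(1+(x_e/(u_e+y_e))^q\big)$, for a fixed integer $q\ge1$, and let traffic settle in a user equilibrium. In polynomial time one can find an affordable $y$ whose worst case total travel time is within a factor $O(\alpha^q)$ of the optimum. Here $\alpha$ is evaluated at an $N$ that is polynomial in the input length.*

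**Proof:** Write $v=u+y$. Replace arc $e$ by copies $j=0,1,\dots$ with capacity $2^jv_e$ and time $2^{jq}c_e$, stopping once $2^ju_e\ge|\bar\delta+\theta|$. Placing a load on the first copy that can hold it overestimates its time by a factor of at most $2^q$. Hence (3) has value at most $2^{q+1}$ times the optimum.

Conversely, suppose the copies of $e$ carry a total load $sv_e$, each within $\alpha$ times its capacity. If $s\ge2\alpha$, let $j$ be the largest integer with $\alpha2^j\le s/2$. The copies below $j$ carry less than half of the load, and the others have time at least $(s/(4\alpha))^qc_e$. Thus, for any $s$, the true time on $e$ is at most $1+2(4\alpha)^q$ times the time on its copies.

Finally, an equilibrium minimizes the sum of the integrals of the travel time functions. Its total time is therefore at most $q+1$ times that of any routing (Roughgarden and Tardos 2002). ■

## 4 Networks on Which the Bound Is Attained

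The factor $2^{O(\sqrt{\log N})}$ came from counting words of near and far steps. We now build a network whose commodities are indexed by binary words, and show that the factor is unavoidable.

**Theorem 2** *For all integers $B,\kappa\ge1$ there is an instance that satisfies Assumption 1, with one origin, $I=0$ and $\log N=O(B\kappa^2)$, such that*

$$
z_F(\alpha)>Bz_R\qquad\text{whenever}\qquad\alpha\le\frac{2^\kappa}{144B\kappa}.
$$

*The same holds for every affine routing rule. Hence, for fixed $B$, such rules can require a capacity factor $2^{\Omega(\sqrt{\log N})}$.*

**Proof:** Let $M=2^\kappa$ and $R=9B\kappa$. Take a complete $M^2$-ary tree of depth $R$, directed away from the origin at its root. Each node of depth $i\ge1$ is entered by two parallel arcs: a *fast* arc with time 0 and capacity $4RM^{-i-1}$, and a *slow* arc with time 1.

For every leaf and every *type* $\xi\in\{0,1\}^R$ there is a commodity that ends at that leaf. We set $\bar\delta=0$. The set $\mathcal D$ imposes two kinds of limits below each node of depth $i$:

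1. The total demand of each type is at most $2^{-R}M^{-i}$.
2. If $i\ge1$, the total demand of all types with $\xi_i=0$ is at most $M^{-i-1}$.

In particular $|\delta|\le1$. The size of the instance satisfies $\log N=O(\kappa R)$.

*Adaptive routing.* Fix $\delta\in\mathcal D$. Call a non-root node *heavy* if its load, the demand below it, exceeds the capacity of its fast arc. Let $Y$ be the sum of the loads of the heavy nodes. Using slow arcs only into heavy nodes takes time $Y$.

Call a commodity *exceptional* if, for some $i$, it has $\xi_i=0$ and passes a heavy node of depth $i$. By limit 2, the exceptional demand totals at most $Y/(4R)$.

The heavy nodes with fewer than $\kappa$ heavy proper ancestors contribute at most $\kappa|\delta|\le\kappa$ to $Y$. Consider any other heavy node, of depth $i$. A non-exceptional commodity below it has $\kappa$ prescribed bits equal to 1. By limit 1, these commodities have total demand at most $2^{-\kappa}M^{-i}=M^{-i-1}$, which is less than half the load. So at least half the load is exceptional. Each commodity passes $R$ non-root nodes, and therefore

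$$
Y\le\kappa+2R\cdot\frac Y{4R}.
$$

Hence $z_R\le2\kappa$.

*Fixed routing.* Fix a node of depth $i\ge1$. Give each type with $\xi_i=1$ the demand $2^{-R}M^{-i}$, spread evenly over the leaves below the node. The total is $M^{-i}/2$.

This demand satisfies limit 1 everywhere, and limit 2 at depth $i$. At depth $j<i$, limit 2 holds because $M^{-i}\le M^{-j-1}$. At depth $j>i$, it holds because each node receives at most $M^{-i-2(j-i)}\le M^{-j-1}$. So the demand belongs to $\mathcal D$.

The fast arc into the node can carry at most $4\alpha RM^{-i-1}$. Since $\alpha\le M/(16R)$, this is at most half the total. Thus the commodities below the node with $\xi_i=1$ send, on average, at least half of their unit flows over its slow arc.

Now spread a total demand of 1 evenly over all commodities. This demand belongs to $\mathcal D$, since a node of depth $j\ge1$ receives $M^{-2j}\le M^{-j-1}$, shared equally among the types. At each depth, at least a quarter of it uses slow arcs. Its travel time is therefore at least $R/4>2B\kappa\ge Bz_R$.

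*Affine rules.* The network is acyclic, so an affine rule must give the zero flow at $\delta=0$. Applying the rule to one commodity at a time shows that its coefficients are non-negative unit flows, as observed by Poss and Raack (2013). It is therefore a fixed routing. ■

## 5 Conclusions

Correlated demand removes the single worst scenario on which the tractable cases of Ordóñez and Zhao (2004) rely. We have shown that a linear program still approximates the adaptive optimum when the network is planar, the uncertain trips use few hubs, and the correlations are expressed by non-negative budgets. With known travel times, the loss in worst case time can be any fixed $\varepsilon>0$. For a fixed number of hubs, the worst case capacity factor of fixed routes is then $2^{\Theta(\sqrt{\log N})}$, and it is at most polylogarithmic for a fixed number of budgets.

These guarantees are asymptotic, and the constants in our proofs are too large to serve as planning margins. On a given instance, solving (3) for several values of $\alpha$ shows the actual trade-off for fixed routes.

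Two questions remain open. Theorem 2 limits affine rules, while Proposition 1 rules out only constant factors for general algorithms, so a different method might achieve a polylogarithmic factor for any number of budgets. We also do not know whether fixed routes achieve such a factor in single-origin planar networks when travel time is ignored.
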